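# On finding $\epsilon$-solutions of robust fractional problems with arbitrarily small denominators

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many first-order oracle calls are needed to find an $\epsilon$-solution of a robust convex-concave fractional problem whose denominator is only known to be positive. The feasible set is a known convex body $A\subset\mathbb R^n$, and the worst-case ratio takes values in $[0,1]$ on $A$. The answer is governed by a geometric invariant of $A$, its lacunary order. If the order is finite, the deterministic complexity is $\Theta(n\log(1/\epsilon))$ as $\epsilon\to0$, as in convex programming. If it is infinite, no bounded number of calls suffices for any $\epsilon<1$, even with randomization. On a polytope with $V$ vertices $O(n\log(V/\epsilon))$ calls suffice, whereas every ball of dimension at least two has infinite order. The obstruction disappears when the numerator or the denominator is known. For convex hulls of compact subsets of a parabola and fixed $\epsilon<1/4$, we determine the complexity up to a constant factor.

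**MSC:** Primary 90C32; 90C60; secondary 90C17; 52A20

**Keywords:** robust fractional programming; approximate solutions; oracle complexity; lacunary sets

## 1 Introduction

Lee and Lee [1], building on the duality theory of Jeyakumar and Li [2], characterized the $\epsilon$-solutions of the problem

$$
\text{(RFP)}\qquad \min_{x\in A}\ \max_{(u,v)\in\mathcal U\times\mathcal V}\frac{f(x,u)}{g(x,v)} .
$$

Here $A$ is the robust feasible set, $f(\cdot,u)$ is convex, $g(\cdot,v)$ is concave, and $f\ge0$, $g>0$ for $x\in A$. We assume that

$$F(x):=\max_{u\in\mathcal U}f(x,u),\qquad G(x):=\min_{v\in\mathcal V}g(x,v)$$

are finite on $\mathbb R^n$. The objective is then $\varphi:=F/G$. With $p^*:=\min_A\varphi$, a point $\bar x\in A$ is an *$\epsilon$-solution* if $\varphi(\bar x)\le p^*+\epsilon$.

The analysis in [1] rests on its Lemma 2.1, which passes to Dinkelbach's parametric problem [3] and replaces the tolerance $\epsilon$ by $\epsilon G(\bar x)$. Nothing in the model prevents the worst-case denominator $G(\bar x)$ from being tiny. We ask whether this loss is real: *can an $\epsilon$-solution be found at a cost that does not depend on how small the denominator is?*

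Throughout, $A$ is a known compact convex set with nonempty interior, $0<\epsilon<1$, and

$$0\le F\le G\quad\text{on }A. \tag{1}$$

Some bound on the objective is needed already for convex programs, where $G\equiv1$. An *oracle call* at $x\in A$ returns affine functions $a,b$ with

$$a\le F,\quad b\ge G\ \text{ on }A,\qquad a(x)=F(x),\quad b(x)=G(x).$$

These are obtained by linearizing the worst-case scenarios at $x$. Let $N(A,\epsilon)$ be the least number of calls with which a deterministic method finds an $\epsilon$-solution for every instance and every oracle. Let $N_r(A,\epsilon)\le N(A,\epsilon)$ be the same quantity for randomized methods that succeed with probability at least $1/2$. Only oracle calls are counted.

For convex programs, $\Theta(n\log(1/\epsilon))$ calls are necessary and sufficient on every convex body when $\epsilon$ is small [4–6]. Together with the homogenization of Charnes and Cooper [7] and Schaible [8], this theory gives $O(n\log(n\kappa/\epsilon))$ calls for (RFP) if $\max_AG\le\kappa\min_AG$ (Remark 3.1). Recently Wang, Chen and Xia [9] found the optimal convergence rates, counted in exact parametric solves, when the denominator lies in a fixed positive range. Iteration bounds free of the denominator are known for linear fractional combinatorial problems; see [10]. We know of no earlier work that decides when $\kappa$ can be removed in the first-order model.

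We answer this question for every $A$ by means of an invariant $\lambda(A)\in\{1,2,\dots,\infty\}$. For $\epsilon\le1/2$ and finite $\lambda=\lambda(A)$ we prove

$$
\frac{c_1\lambda}{n\ln(2n\lambda)}-1\ \le\ N(A,\epsilon)\ \le\ c_2\,n\Big(\lambda\ln\ln\frac8\epsilon+\ln\frac{2n}\epsilon\Big) \tag{2}
$$

with absolute constants $c_1,c_2>0$. If $\lambda(A)=\infty$, then $N_r(A,\epsilon)=\infty$ for every $\epsilon<1$. The dividing line is not polyhedrality. The convex hull of the origin and the points $(2^{-j},4^{-j})$ has finite order, while that of the origin and the points $(1/j,1/j^2)$ does not.

The definition of $\lambda(A)$ is modelled on the lacunary sets of finite order of harmonic analysis [11, 12]. Section 5 uses a variant of Bateman's splitting number [13, 14]. No theorem from that area is used. Our upper bound combines centerpoint queries (compare [15]) with weights in the manner of [16].

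## 2 Preliminaries

Put $d:=n+1$. Inequalities between functions are understood on $A$. Let $K:=\{(s,sx)\mid s\ge0,\ x\in A\}\subset\mathbb R^d$. We extend functions from $A$ to $K$ by positive homogeneity. Convex, concave and affine functions then become sublinear, superlinear and linear, and $\varphi$ is constant on rays. The *convex envelope* of a function on $A$ is its largest convex minorant.

**Proposition 2.1** [17] *Given finitely many weighted points of $\mathbb R^n$, there is a point of their convex hull (a centerpoint) such that every closed half-space containing it carries at least $1/d$ of the total weight.*

**Proposition 2.2** [18, 19] *Let $z$ be the centroid of a $k$-dimensional convex body. A hyperplane through $z$ leaves at most the fraction $1-1/e$ of the volume on either side. An affine function that is nonnegative on the body is bounded there by $k+1$ times its value at $z$.*

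**Proposition 2.3** [20, Theorem 31.1, Corollary 21.3.2] *If a finite convex function on $A$ majorizes a finite concave one, then some affine function lies between them. If a family of compact convex subsets of $\mathbb R^n$ has empty intersection, then so do some $d$ of its members, repetitions allowed.*

**Proposition 2.4** [6] *There is an absolute $c>0$ such that, for every $A$ and all sufficiently small $\epsilon$, a deterministic method needs at least $cn\ln(1/\epsilon)$ calls on the instances with $G\equiv1$.*

Let $P$ be the set of affine functions that are positive on $A$. For $\Omega\subset P$ and $x\in A$, the *layers* of $\Omega$ at $x$ are the sets

$$\{\ell\in\Omega\mid 2^j\le\ell(x)<2^{j+1}\},\qquad j\in\mathbb Z.$$

**Definition 2.1** A set $\Omega\subset P$ has *order* $0$ if $\ell\le2\ell'$ for all $\ell,\ell'\in\Omega$. It has order at most $k+1$ if there is $x\in A$ such that each layer of $\Omega$ at $x$ is a union of two sets of order at most $k$. We write $\operatorname{ord}\Omega$ for the least possible order, or $\infty$ if there is none. The *lacunary order* of $A$ is $\lambda(A):=\operatorname{ord}P$.

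Passing to a subset does not increase the order. A union of $2^i$ sets of order at most $k$ has order at most $k+i$.

The next lemma uses a basis of maximal volume, as in the barycentric spanners of [21].

**Lemma 2.1** *Let $\Omega\subset P$ be nonempty and bounded, and let $Q$ be a positive integer.*

(i) *There is a sum $w$ of at most $d$ elements of $\operatorname{cl}\Omega$ such that $\Omega$ is a union of at most $(2Q)^d$ cells, each contained in a set $\{\ell\mid a\le\ell\le a+w/Q\}$ with $a$ affine.*

(ii) *If $\ell\le R\ell'$ for all $\ell,\ell'\in\Omega$ and $Q\ge dR$, then $\operatorname{ord}\Omega\le\lceil d\log_2(2Q)\rceil$.*

*Proof* Choose a basis $\ell_1,\dots,\ell_k\in\operatorname{cl}\Omega$ of the span of $\Omega$ with the largest absolute determinant. By Cramer's rule, the members of $\Omega$ have coordinates in $[-1,1]^k$. Divide this cube into cubes of side $1/Q$. Since $\ell_i\ge0$, statement (i) holds with $w=\sum_i\ell_i$. Under the assumptions of (ii), two members of one cell satisfy $\ell\le\ell'+w/Q\le2\ell'$, so every cell has order $0$. $\square$

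## 3 Upper bound theorems

The first lemma is the center-of-gravity method [4, 5], run on a section of $K$ determined by a majorant of the numerator.

**Lemma 3.1** *Let $M\ge F$ be a known convex function on $A$ with $0<\inf M\le\sup M<\infty$, and let $0<\gamma\le1$. With at most $3d\ln(2/\gamma)$ calls one can find $\bar x\in A$ such that*

$$\varphi(\bar x)\le\frac{F(y)+\gamma M(y)}{G(y)}\quad\text{for all }y\in A.$$

*Proof* Let $D_1:=\{z\in K\mid M(z)\le1\}$ and $T:=\lfloor3d\ln(2/\gamma)\rfloor$. For $t=1,\dots,T$, call the oracle at the point $x_t\in A$ on the ray through the centroid of $D_t$. From the answer form the linear function $\psi_t:=a_t-\varphi(x_t)b_t$, which vanishes at that centroid. For $z\in K\setminus\{0\}$,

$$\varphi(z)<\varphi(x_t)\ \Longrightarrow\ \psi_t(z)\le F(z)-\varphi(x_t)G(z)<0. \tag{3}$$

If $\psi_t\equiv0$, then $x_t$ is optimal and we stop. Otherwise put $D_{t+1}:=D_t\cap\{\psi_t\le0\}$. Let $\bar x$ be the best of the points $x_t$. By Proposition 2.2,

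$$\operatorname{vol}D_{T+1}\le(1-1/e)^T\operatorname{vol}D_1<(\gamma/2)^d\operatorname{vol}D_1.$$

Given $y\in A$, let $z$ be the point on its ray with $M(z)=1$. The set $(z+\gamma D_1)/(1+\gamma)$ lies in $D_1$ and has volume at least $(\gamma/2)^d\operatorname{vol}D_1$. So one of its points $z'$ is cut off at some step $t$, and (3) gives $\varphi(x_t)\le\varphi(z')$. For $w\in D_1$ we have $F(z+\gamma w)\le F(z)+\gamma$ and $G(z+\gamma w)\ge G(z)$. Hence $\varphi(z')\le(F(z)+\gamma)/G(z)$, which is the required bound. $\square$

The second lemma shows that one call estimates the denominator at many points.

**Lemma 3.2** *Given finitely many weighted points of $A$, one call either finds an $\epsilon$-solution, or returns $b$ and identifies points $y$ of at least $1/d$ of the total weight at which*

$$\epsilon b(y)\le G(y)\le b(y). \tag{4}$$

*Proof* Call the oracle at a centerpoint $x$. If $\varphi(x)\le\epsilon$, then $x$ is an $\epsilon$-solution because $p^*\ge0$. Otherwise $\{a\ge\epsilon b\}$ is a closed half-space containing $x$, or all of $\mathbb R^n$. At the points of $A$ in this set, $\epsilon b\le a\le F\le G\le b$. $\square$

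**Theorem 3.1** (Upper bound theorem) *If $\lambda=\lambda(A)$ is finite, then*

$$N(A,\epsilon)\le2d\lambda\ln\Big(8\log_2\frac1\epsilon+12\Big)+1+3d\ln\frac{32d}{\epsilon^3}.$$

*Proof* Definition 2.1 gives a tree of nonempty subsets of $P$ with root $P$. A node of depth $i<\lambda$ has order at most $\lambda-i$ and comes with a *test point* $y\in A$. Its children are the nonempty parts of its layers at $y$, at most two for each layer.

The nodes of depth $\lambda$ are the leaves, and they have order $0$. In each leaf choose a member $m$. As its test point $y$ take the point of $A$ on the ray through the centroid of $\{z\in K\mid m(z)=1\}$. By Proposition 2.2,

$$b\le d\,\frac{b(y)}{m(y)}\,m\quad\text{for every }b\in P. \tag{5}$$

*First phase.* Put $B:=4\log_2(1/\epsilon)+6$ and give each node of depth $i$ the weight $(2B)^{-i}$. At the start only the root is active. Apply Lemma 3.2 to the test points of the active nodes, and stop if it finds an $\epsilon$-solution. Otherwise, every active node whose test point $y$ is identified in (4) becomes *resolved* by $b$. It is replaced by those of its children whose layer corresponds to a dyadic interval meeting $[\epsilon^2b(y),2b(y)]$. Repeat until no node is active.

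At most $B$ children replace a node, and together they have at most half its weight. So each call multiplies the active weight by at most $1-1/(2d)$. This weight starts at $1$ and is at least $(2B)^{-\lambda}$ while some node is active. The phase therefore takes at most $2d\lambda\ln(2B)+1$ calls.

*Second phase.* Let $M$ be the convex envelope of the minimum of all the functions $b$ received. Then $F\le M\le b$ for each such $b$, and $M\ge\min_AG>0$. Apply Lemma 3.1 with $\gamma:=\epsilon^3/(16d)$. Put $r:=p^*+\epsilon\in[\epsilon,2]$. It remains to show that $F+\gamma M\le rG$ at some point of $A$.

Suppose not. By Proposition 2.3 there is an affine $\ell$ with

$$rG\le\ell\le F+\gamma M,$$

and in particular $\ell\in P$. If a node with test point $y$ was resolved by $b$, then (4) gives

$$\epsilon^2b(y)\le\ell(y)\le2b(y). \tag{6}$$

Thus a resolved inner node containing $\ell$ has an activated child containing $\ell$. By induction, $\ell$ lies in a resolved leaf. Let $m,y,b$ belong to this leaf. Since $m/2\le\ell\le2m$, (5) and (6) yield

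$$M\le b\le\frac{d\,\ell(y)}{\epsilon^2m(y)}\,m\le\frac{4d}{\epsilon^2}\,\ell .$$

Therefore $F\ge\ell-\gamma M\ge(1-\epsilon/4)\,rG$ on $A$. This gives $p^*\ge r-\epsilon/2=p^*+\epsilon/2$, a contradiction. $\square$

**Theorem 3.2**

(i) *If $A$ is a polytope with $V$ vertices, then $N(A,\epsilon)\le d\ln V+1+3d\ln(2/\epsilon^2)$.*

(ii) *If $F$ or $G$ is known in advance, then $3d\ln(2/\epsilon)$ calls suffice on every $A$.*

*Proof* (i) Apply Lemma 3.2 repeatedly, with equal weights, to the vertices not yet identified. After at most $d\ln V+1$ calls we have an $\epsilon$-solution, or every vertex satisfies (4) for some $b$. Define $M$ as in the preceding proof. Then $M\le G/\epsilon$ at the vertices, and hence on $A$, because $M$ is convex and $G$ is concave. Use Lemma 3.1 with $\gamma=\epsilon^2$.

(ii) If $G$ is known, let $M$ be its convex envelope. If $F$ is known, a zero of $F$ in $A$ is optimal; if there is none, let $M=F$. In both cases $F\le M\le G$. Use Lemma 3.1 with $\gamma=\epsilon$. $\square$

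**Remark 3.1** Suppose that $\max_AG\le\kappa\min_AG$ for a known $\kappa$. A call at the centroid of $A$ returns $b\le d\kappa G$. Lemma 3.1 with $M=b$ and $\gamma=\epsilon/(d\kappa)$ then gives the bound $O(n\log(n\kappa/\epsilon))$ quoted in Section 1.

## 4 Lower bound theorems

We use the following form of the standard adversary and averaging arguments.

**Lemma 4.1** *Consider the complete $p$-ary tree of depth $D$. Suppose that each node $\nu$ other than the root carries a set $\Gamma_\nu\subset A$, and each leaf carries an instance with an oracle, such that:*

(a) *the sets carried by the children of any inner node have empty intersection;*

(b) *if $x\in A\setminus\Gamma_\nu$, then all leaves of the subtree at $\nu$ give the same answer at $x$, and $x$ is an $\epsilon$-solution for none of them.*

*Then $N(A,\epsilon)\ge D$ and $N_r(A,\epsilon)\ge D/(2p)-1$.*

*Proof* Let a method make calls at $x_1,\dots,x_T$ and return $x_{T+1}$. If it is deterministic and $T<D$, start at the root and, for each $x_i$, move to a child $\nu$ with $x_i\notin\Gamma_\nu$. By (b), the method fails on every leaf of the subtree reached.

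For a randomized method, fix its random choices and pick a branch uniformly at random. Let $\nu_0$ be the root. Let $\nu_i$ be the first node of the branch strictly below $\nu_{i-1}$ with $x_i\notin\Gamma_{\nu_i}$, or the leaf if there is none. If $\nu_{i-1}$ is not a leaf, then $\nu_1,\dots,\nu_{i-1}$ determine $x_i$, and the rest of the branch is uniform. By (a), each further step ends the descent with probability at least $1/p$. So the expected depth of $\nu_{T+1}$ is at most $p(T+1)$. The method can succeed only if $\nu_{T+1}$ is a leaf, which has probability at most $p(T+1)/D$. $\square$

**Theorem 4.1** (Lower bound theorem) *Let $D$ be a positive integer, and put*

$$Q:=\Big\lceil\frac{4d(2D+1)}{1-\epsilon}\Big\rceil+1,\qquad L:=1+\lceil d\log_2(2Q)\rceil .$$

*If $\lambda(A)>1+(D+1)L$, then $N(A,\epsilon)\ge D$ and $N_r(A,\epsilon)\ge D/(2d)-1$.*

*Proof* Put $\eta:=(1-\epsilon)/(4D+2)$ and $\theta:=1-\eta$, so that $2d/Q<\eta$. We build a $d$-ary tree of nested bounded subsets of $P$ in which the nodes of depth $t$ have order greater than $(D+1-t)L$. The layers of $P$ at an interior point of $A$ are bounded, and one of them has order greater than $(D+1)L$. This is the root.

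Let $\Omega$ be a node of depth $t<D$, and let $x\in A$. Some layer of $\Omega$ at $x$ has order greater than $(D+1-t)L-1$. Lemma 2.1(i) splits this layer into at most $2^{L-1}$ cells. So one cell $\Omega_x$ has order greater than $(D-t)L$. There are affine functions $a_x$ and $b_x=a_x+w/Q$ with

$$a_x\le\ell\le b_x\quad\text{for all }\ell\in\Omega_x.$$

Since $w$ is a sum of at most $d$ elements of the closure of the layer, $w(x)\le2d\,\ell(x)\le2d\,b_x(x)$. Hence $a_x(x)>\theta b_x(x)$. In other words, $x$ lies outside the compact convex set

$$\Gamma_x:=\{y\in A\mid a_x(y)\le\theta b_x(y)\}.$$

The sets $\Gamma_x$, $x\in A$, thus have empty intersection, and by Proposition 2.3 so do $d$ of them. The corresponding cells, with their data $a_x,b_x,\Gamma_x$, are the children of $\Omega$. Condition (a) of Lemma 4.1 holds.

Fix a leaf, and let $a_t,b_t,\Gamma_t$, $t=1,\dots,D$, be the data along its branch. Define

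$$F:=\max\{0,\theta a_1,\dots,\theta^Da_D\},\qquad G:=\min\{\theta^{-1}b_1,\dots,\theta^{-D}b_D\}. \tag{7}$$

The oracle returns active pieces, with ties broken by the least index. Every $\ell$ in the leaf satisfies $0\le F\le\ell\le G$, so (1) holds and $G>0$.

The leaf has order greater than $L$. By Lemma 2.1(ii) with $R=2/(1-\epsilon)$, it contains $\ell,\ell'$ with $\ell(y)>R\ell'(y)$ at some $y\in A$. Therefore

$$p^*\le\frac{\ell'(y)}{\ell(y)}<\frac{1-\epsilon}2 .$$

Now let $x\in A\setminus\Gamma_t$. For $s>t$ and $\ell$ in the leaf,

$$
\begin{aligned}
\theta^sa_s(x)&\le\theta^{t+1}\ell(x)\le\theta^{t+1}b_t(x)<\theta^ta_t(x),\\
\theta^{-s}b_s(x)&\ge\theta^{-t-1}\ell(x)\ge\theta^{-t-1}a_t(x)>\theta^{-t}b_t(x).
\end{aligned}
$$

So the answer at $x$ depends only on the first $t$ nodes of the branch. Moreover,

$$\varphi(x)>\theta^{2D+1}\ge1-(2D+1)\eta=\frac{1+\epsilon}2>p^*+\epsilon .$$

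This is condition (b), and Lemma 4.1 applies with $p=d$. $\square$

**Remark 4.1** The instance (7) has the form (RFP), with $\mathcal U=\mathcal V$ the unit simplex of $\mathbb R^D$ and

$$f(x,u)=\sum_tu_t\max\{0,\theta^ta_t(x)\},\qquad g(x,v)=\sum_tv_t\theta^{-t}b_t(x).$$

The uncertain parameters enter linearly. The proof is unchanged if each call reveals the entire functions $f(\cdot,u)$ and $g(\cdot,v)$ for the worst-case scenarios it selects.

**Theorem 4.2** (Dichotomy theorem) *Exactly one of the following holds.*

(i) *$\lambda(A)<\infty$. Then (2) holds for $\epsilon\le1/2$, and $N(A,\epsilon)=\Theta(n\ln(1/\epsilon))$, with absolute constants, for all $\epsilon$ below a threshold depending on $A$.*

(ii) *$\lambda(A)=\infty$. Then $N(A,\epsilon)=N_r(A,\epsilon)=\infty$ for every $\epsilon\in(0,1)$.*

*Proof* Statement (ii) follows from Theorem 4.1, since $D$ is arbitrary. The upper bounds in (i) follow from Theorem 3.1, and the asymptotic lower bound from Proposition 2.4.

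For the lower bound in (2), let $D:=\lfloor c_1\lambda/(n\ln(2n\lambda))\rfloor$. We may assume that $1\le D\le\lambda$. Then $L=O(n\ln(2n\lambda))$, so Theorem 4.1 applies if $c_1$ is a small enough absolute constant. $\square$

**Corollary 4.1** *Every polytope has finite lacunary order. Every convex body with uncountably many exposed points, and in particular every ball of dimension at least two, has infinite lacunary order.*

*Proof* The first statement follows from Theorems 3.2(i) and 4.2.

For the second, fix for each exposed point $z$ an affine function $\ell_z$ that vanishes at $z$ and is positive on the rest of $A$. Call $\Omega\subset P$ *large* if there are uncountably many $z$ such that $\ell_z+\delta\in\Omega$ for arbitrarily small $\delta>0$. Then $P$ is large, and no large set has order $0$. If a union of two sets is large, so is one of them.

Finally, fix $x\in A$. For $z\ne x$, the functions $\ell_z+\delta$ with small $\delta$ all lie in one layer of $P$ at $x$. There are only countably many layers, so every large set has a large layer at $x$. By induction, no large set has finite order. $\square$

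**Remark 4.2** For fixed $n$ and $\epsilon$, the two sides of (2) differ by a factor of order $\ln\lambda$. We do not know whether this factor can be removed for every body. In the next section we determine the exact order of $N(A,\epsilon)$ for a class of planar bodies.

## 5 A planar theorem

Let $E\subset[0,1]$ be a compact set containing $0$, $1$ and at least one other point, and put

$$A_E:=\operatorname{co}\{(t,t^2)\mid t\in E\}.$$

A *gap* of $E$ is a component of $[0,1]\setminus E$. The *splitting number* $s(S)$ of a nonempty bounded set $S\subset\mathbb R$ is defined recursively. We always have $s(S)\ge0$. We have $s(S)\ge k+1$ if $S$ has nonempty subsets $S_0,S_1$ with $s(S_0),s(S_1)\ge k$ and

$$\operatorname{dist}(S_0,S_1)>100\max\{\operatorname{diam}S_0,\operatorname{diam}S_1\}.$$

Thus $s(S)=0$ exactly for singletons. In this section all implied constants are absolute.

The following is an analogue of [13, Lemma 1.4].

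**Lemma 5.1** *Let $S\subset E$ and $s(S)=k<\infty$. There is $t_0\in E$ such that every nonempty $S'\subset S$ with $r:=\operatorname{dist}(t_0,S')>0$ and $\operatorname{diam}S'\le r/200$ satisfies $s(S')<k$.*

*Proof* Let $\Delta$ be the infimum of the diameters of the subsets of $S$ with splitting number $k$. Choose such subsets $S_i$ with $\operatorname{diam}S_i\to\Delta$, and points $t_i\in S_i$ converging to some $t_0\in E$.

Suppose that a set $S'$ as in the statement has $s(S')=k$. Then $\Delta\le r/200$ and $\liminf\operatorname{dist}(S_i,S')\ge r-\Delta>r/2$. For large $i$, the pair $S_i,S'$ shows that $s(S)\ge k+1$, a contradiction. $\square$

**Lemma 5.2** $\lambda(A_E)=O(s(E))$.

*Proof* We read Definition 2.1 as a search for an unknown $\ell\in P$. In one *round* we read the layer of $\ell$ at a chosen point and ask one yes-or-no question about $\ell$. The aim is to confine $\ell$ to a set of order $0$. Every case distinction below is settled by such questions.

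By Lemma 2.1(ii), $O(1)$ rounds finish the search once $\ell$ is known up to a constant factor.

We claim that $O(1)$ rounds also finish it once we know a boundary point $x^*$ at which $\ell$ attains its minimum over $A_E$. The nonnegative affine functions vanishing at $x^*$ form a closed pointed cone in a plane, generated by some $g_1,g_2$. With $g_0\equiv1$, we have $\ell=\sum_{i=0}^2\xi_ig_i$ with $\xi_i\ge0$. Reading $\ell(x^*)$ estimates $\xi_0$.

Suppose that the $\xi_i$ with $i\in J$ are known up to a factor $6$, where $0\in J$. Let $m>0$ be the resulting estimate of $\sum_{i\in J}\xi_ig_i$. For each $j\notin J$, let $x_j$ maximize $g_j/m$ on $A_E$, and ask which term $\xi_ig_i(x_j)$ is largest. If every answer lies in $J$, then $\xi_jg_j\le6m$ for all $j\notin J$, and $\ell$ is known up to a constant factor. Otherwise, reading $\ell(x_j)$ for a suitable $j$ determines a new coefficient up to a factor $6$. This can happen at most twice, which proves the claim.

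Put $q(t):=\ell(t,t^2)$, and let $t^*$ be the least minimizer of $q$ on $E$. It now suffices to find $t^*$, or to determine $q$ on $E$ up to a constant factor. We may assume that the minimum is attained at neither $0$ nor $1$. Then

$$q(t)=\mu+c\big((t-z)^2-\delta^2\big),$$

where $c>0$, $0<z<1$, $\mu=q(t^*)>0$ and $\delta=|t^*-z|=\operatorname{dist}(z,E)$.

If $\delta\ge1/4$, then $t^*$ is an endpoint of one of the at most two gaps of length at least $1/2$. If $\mu\ge c$, then $\mu\le q\le2\mu$ on $E$. In both cases $O(1)$ rounds finish the search. Otherwise $3c/8\le q(0)+q(1)\le3c$, so $O(1)$ rounds determine $c$ to within one percent.

Suppose now that we know a set $S\subset E$ containing $t^*$, with $1\le s(S)<\infty$. Initially $S=E$. We show that $O(1)$ rounds either finish the search or lower $s(S)$. Take $t_0$ from Lemma 5.1 and put $\rho:=|z-t_0|\ge\delta$.

*Case 1: $\mu\ge c\rho^2$.* On $E$ we have $q\ge\mu$ and $q(t)\ge c(t-z)^2$. Also $\mu\le q(t_0)\le2\mu$. It follows that, for $t\in E$,

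$$\tfrac13\,q(t)\le q(t_0)+c(t-t_0)^2\le6\,q(t).$$

So reading $q(t_0)$ determines $q$ up to a constant factor.

In the remaining cases $\rho^2-\delta^2<q(t_0)/c<2\rho^2$. In $O(1)$ rounds we find $\sigma$ with $\sqrt{q(t_0)/c}\le\sigma\le1.05\sqrt{q(t_0)/c}$. Then

$$\sqrt{\rho^2-\delta^2}<\sigma<\tfrac32\rho . \tag{8}$$

Assume that $z>t_0$; the other side is symmetric.

*Case 2: $\mu<c\rho^2$ and $\delta>\rho/2$.* By (8), $\rho-\delta<\sigma<\rho+\delta$. Hence $t_0+\sigma$ lies in $(z-\delta,z+\delta)$ and identifies the gap containing $z$. The point $t^*$ is one of its two endpoints.

*Case 3: $\mu<c\rho^2$ and $\delta\le\rho/2$.* Here $\rho/2\le t^*-t_0\le3\rho/2$, and (8) gives $\sigma/3\le t^*-t_0\le2\sigma$. Ten questions place $t^*$ in a subinterval of this range of length $\sigma/600$. By Lemma 5.1, its intersection with $S$ has a smaller splitting number than $S$.

When $s(S)=0$, the point $t^*$ is known. So $O(s(E))$ rounds suffice. $\square$

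**Theorem 5.1** *For $0<\epsilon<1/4$,*

$$s(E)\le N(A_E,\epsilon)\le O\Big(s(E)\ln\ln\frac8\epsilon+\ln\frac1\epsilon\Big).$$

*In particular, $A_E$ has finite lacunary order if and only if $s(E)<\infty$.*

*Proof* The upper bound follows from Lemma 5.2 and Theorem 3.1.

For the lower bound let $1\le D\le s(E)$. The definition of $s$ gives a binary tree of nested sets $S_\nu\subset E$ of depth $D$. For a node $\nu$ with sibling $\nu'$, choose $\zeta_\nu\in S_\nu$ and put $r_\nu:=\operatorname{dist}(S_\nu,S_{\nu'})/5$. Then $\operatorname{diam}S_\nu<r_\nu/20$, and every proper descendant $\tau$ of $\nu$ satisfies

$$|\zeta_\tau\pm r_\tau-\zeta_\nu|<r_\nu/10. \tag{9}$$

Write points of the plane as $(t,y)$, and let $h:=y-t^2$, which is nonnegative on $A_E$. For $\zeta\in\mathbb R$ the function $\ell_\zeta:=h+(t-\zeta)^2$ is affine. Define

$$a_\nu^\pm:=\ell_{\zeta_\nu\pm r_\nu}-3r_\nu^2,\qquad b_\nu^\pm:=\ell_{\zeta_\nu\pm r_\nu}+2r_\nu^2,\qquad \Gamma_\nu:=\{(t,y)\in A_E\mid|t-\zeta_\nu|<2r_\nu\}.$$

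The sets $\Gamma_\nu$ of two siblings are disjoint. To a leaf attach the functions

$$F:=\tfrac14\max\{0,\max a_\nu^\pm\},\qquad G:=\min b_\nu^\pm>0,$$

where $\nu$ runs over its branch. The oracle returns active pieces, with ties broken first by least depth and then by sign.

Let $z$ be the point $\zeta_\nu$ of the leaf. Along the branch $|z-(\zeta_\nu\pm r_\nu)|\le1.1\,r_\nu$. The inequality $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$ therefore gives $a_\nu^\pm\le2\ell_z\le4b_\nu^\pm$. Thus $F\le\ell_z/2\le G$. So (1) holds, and $p^*=0$ because $\ell_z(z,z^2)=0$.

Let $x=(t,y)\in A_E\setminus\Gamma_\nu$, say $t-\zeta_\nu=\alpha r_\nu$ with $\alpha\ge2$; the other side is symmetric. By (9), every proper descendant $\tau$ of $\nu$ satisfies, at $x$,

$$
\begin{aligned}
a_\tau^\pm&\le h+(\alpha+0.1)^2r_\nu^2<h+\big((\alpha+1)^2-3\big)r_\nu^2=a_\nu^-,\\
b_\tau^\pm&\ge h+(\alpha-0.1)^2r_\nu^2>h+\big((\alpha-1)^2+2\big)r_\nu^2=b_\nu^+ .
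\end{aligned}
$$

So the answer at $x$ depends only on the branch down to $\nu$. Also $a_\nu^--b_\nu^+=(4\alpha-5)r_\nu^2>0$ at $x$, so $\varphi(x)\ge1/4>p^*+\epsilon$. Lemma 4.1 gives $N(A_E,\epsilon)\ge D$. $\square$

We close with four choices of $E$.

**Example 5.1** Let $0<\epsilon<1/4$ and

$$Z_k:=\Big\{\sum_{i=0}^{k-1}e_i\,200^i\ \Big|\ e_i\in\{0,1\}\Big\}.$$

Splitting according to the leading digit shows that $s(Z_k)\ge k$. The same holds for similar copies of $Z_k$ and for their sufficiently small perturbations.

(a) Let $E=\{0\}\cup\{2^{-j}\mid j\ge0\}$. Consider two subsets with at least two points each. The one containing the largest element $t$ of their union has diameter at least $t/2$, while their distance is at most $t$. Hence $s(E)=1$. So $O(\log(1/\epsilon))$ calls suffice, although $A_E$ has infinitely many vertices.

(b) Let $E=\{0\}\cup\{1/j\mid j\ge1\}$. Since $j^2\big(1/j-1/(j+i)\big)\to i$ as $j\to\infty$, this set contains arbitrarily good approximate copies of every $Z_k$. Hence $s(E)=\infty$. By Theorem 4.2, no bounded number of calls suffices on $A_E$ for any accuracy below $1$.

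(c) Let $E$ consist of $V\ge3$ equally spaced points. Then $N(A_E,\epsilon)\ge\lfloor\log_{200}V\rfloor$. The term $\ln V$ in Theorem 3.2(i) is therefore necessary, already in the plane.

(d) Let $E=[0,1]$, and build the instances in the proof of Theorem 5.1 from $200^{-k}Z_k$. They require $k$ calls, and they satisfy $\frac2{25}\,200^{-2k}\le G\le2$ on $A_E$. Thus $\Omega(\log\kappa)$ calls are needed when $\max G\le\kappa\min G$, which matches the dependence on $\kappa$ in Remark 3.1. On this body the loss of tolerance in [1, Lemma 2.1] reflects a cost that every method must pay.
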